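# Matching alternating projections instance by instance, with exact and outer-approximate projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated and approximate projection methods are usually compared with the method of alternating projections (MAP) over a single step or under an error bound. We compare whole runs on the same instance, with no regularity assumption. Suppose that MAP, applied to a closed convex set and an affine subspace and started within distance $R$ of their intersection, reaches residual $\varepsilon$ in $N$ steps. Let $D=R/\varepsilon\ge24$ and $2\ln D\le N\le D^2$. We determine, up to powers of $\ln D$, how many projections a deterministic algorithm needs to reach residual $3\varepsilon$, in the worst case over such instances of all dimensions. With exact projections the answer is $\min\{N,(ND)^{1/3}\}$. With outer-approximate projections of any fixed accuracy $\gamma\in(0,1)$ it is $D\sqrt N$, with constants depending on $\gamma$. The algorithms need to know neither $N$ nor $R$, and the lower bounds hold for polyhedra.

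## 1 Introduction

The convex feasibility problem asks for a common point of finitely many closed convex sets. Pierra's product space [17] turns it into the search for a point of $K\cap U$, where $K$ is closed and convex and $U$ is a known affine subspace. We measure progress by the residual $\operatorname{dist}(x,K)$ of a point $x\in U$, and cost by the number of projections onto $K$.

The benchmark for this problem is the Method of Alternating Projections (MAP). The Circumcentered-Reflection Method (CRM) [4] is designed to need fewer projections than MAP. The methods CARM and AMAP of Araújo's dissertation [1] (see also [2]) use cheaper ones, namely the outer-approximate projections of Fukushima [7].

A circumcentered step is at least as good as the corresponding alternating step from the same point. This comparison is called *myopic* in [1, 3], since the two sequences separate after one step. The comparisons of rates in [1, 2, 3, 5] require an error bound, subspaces or special epigraphs. The two goals of fewer and cheaper projections thus lead to one question:

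*If MAP solves a given instance in $N$ steps, how many exact or outer-approximate projections does it take to solve that instance?*

Let $R$ bound the initial distance to $K\cap U$, let $\varepsilon$ be the residual reached by MAP, and put $D=R/\varepsilon$. With exact projections, one can run MAP at cost $N$ or Nesterov's method [13] at cost $O(D)$. With outer-approximate projections of fixed accuracy, the Fejér inequalities of [1] give $O(D^2)$. We know of no better general bounds in the literature.

One might expect the true answer to be near $\sqrt N$. For affine $K$, polynomial approximation of $t^N$ [14] gives $O(\sqrt{N\ln D})$. Under an error bound, acceleration also gains a square root [11], while outer approximation loses only a factor depending on its accuracy [1]. Instance-dependent bounds in terms of Hessian spectra appear in [10].

We show that the general answer is different. Our main result, Theorem 6.1, concerns deterministic algorithms that must reach residual $3\varepsilon$ in arbitrary dimension, for $D\ge 24$ and $2\ln D\le N\le D^2$. Up to powers of $\ln D$, the optimal worst-case costs are the following.

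- **Exact projections: $\min\{N,(ND)^{1/3}\}$.** For $N\approx D$ this is $D^{2/3}$, whereas both earlier bounds give $D$. For $N\le\sqrt D$, no algorithm can guarantee more than a logarithmic gain over MAP.
- **Outer-approximate projections of fixed accuracy $\gamma\in(0,1)$: $D\sqrt N$.** More precisely, up to constants depending on $\gamma$, the worst-case cost is the length of the MAP path divided by $\varepsilon$ (Corollary 6.2). It can be of order $D$ when MAP needs only $O(\ln D)$ steps.

Several tools are borrowed. The inner loop of Section 3 is Haugazeau's method [8], for which an $O(1/k)$ rate appears in [16]. Lemma 4.1 adapts the error analysis of the implicit Euler scheme [15, 18], and the proximal subproblems are solved by an accelerated method as in [9]. The lower bounds use resisting oracles, maxima of coordinates and chains of coordinates [6, 12, 13], with many independent chains as in finite-sum lower bounds [19]. The additional difficulty here is that an instance must be hard for every algorithm and yet easy for MAP.

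Section 2 collects known facts and states the problem. Sections 3 and 4 present the two algorithms. Section 5 constructs the hard instances, Section 6 combines the bounds, and Section 7 lists what remains open.

## 2 Preliminary concepts

Standard results are labeled as facts and are not reproved.

### 2.1 Notation and basic facts

Throughout, $K\subset\mathbb R^n$ is closed and convex, $U$ is an affine subspace meeting $K$, $x^0\in U$, and $R\ge\operatorname{dist}(x^0,K\cap U)$. We write $a_+=\max\{a,0\}$ and $r(x)=\operatorname{dist}(x,K)$, and we let $f$ be the restriction of $r^2/2$ to $U$. The MAP sequence, its residuals and its *length up to accuracy $\varepsilon$* are

$$x^{k+1}=P_UP_K(x^k),\qquad r_k=r(x^k),\qquad L_\varepsilon=\sum_{k:\,r_k>\varepsilon}r_k .$$

**Fact 2.1** (MAP as a gradient method).

(i) *The sequence $(x^k)$ is Fejér monotone with respect to $K\cap U$, the sequence $(r_k)$ is nonincreasing, and $\sum_{k\ge0}r_k^2\le R^2$.*

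(ii) *The function $f$ is convex, and its gradient $\nabla f(x)=x-P_UP_K(x)$ is $1$-Lipschitz. Hence, by [13, Theorem 2.1.5], $f(x^k)-f(x^{k+1})\ge\frac12\|\nabla f(x^k)\|^2$ and, for $u,v\in U$,*

$$f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+\tfrac12\|\nabla f(v)-\nabla f(u)\|^2.\tag{2.1}$$

For $\tau\ge1$ and $z\in U$, let $\operatorname{Prox}_\tau(z)$ be the minimizer of $f(v)+\|v-z\|^2/(2\tau)$ over $v\in U$.

**Fact 2.2** (Proximal steps). *The map $\operatorname{Prox}_\tau$ is nonexpansive and fixes $K\cap U$. The point $z^+=\operatorname{Prox}_\tau(z)$ satisfies $z-z^+=\tau\nabla f(z^+)$ and $\|z-z^+\|\le\operatorname{dist}(z,K\cap U)$. Started at $z$, Nesterov's method for strongly convex functions [13, Section 2.2] uses $k$ evaluations of $\nabla f$ to produce $v$ with*

$$\|v-z^+\|^2\le(\tau+2)\,e^{-k/\sqrt{\tau+1}}\,\|z-z^+\|^2 .$$

### 2.2 Outer-approximate projections

The next notion is [1, Definition 4.1].

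**Definition 2.3** (Outer-approximate projector). Let $\gamma\in[0,1)$. A map $\tilde P:\mathbb R^n\to\mathbb R^n$ is a *$\gamma$-projector* for $K$ if, for all $z\in\mathbb R^n$ and $v\in K$,

$$r(\tilde Pz)\le\gamma\,r(z)\qquad\text{and}\qquad\langle z-\tilde Pz,\,v-\tilde Pz\rangle\le0 .$$

The only $0$-projector is $P_K$. The triangle inequality gives

$$\|z-\tilde Pz\|\ge(1-\gamma)\,r(z).\tag{2.2}$$

### 2.3 The cost of matching MAP

An *algorithm* is a deterministic procedure that receives $n$, $U$, $x^0$ and the numerical parameters. It learns about $K$ only by calling a $\gamma$-projector, at adaptively chosen points of $\mathbb R^n$, and it returns a point of $U$. Memory and all other operations are free.

**Definition 2.4** (Matching cost). The number $\mathcal C_\gamma(N,R,\varepsilon)$ is the least $B$ for which some algorithm returns $x\in U$ with $r(x)\le3\varepsilon$ after at most $B$ calls. It must do so in every dimension, for every $\gamma$-projector, and for every instance with

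$$\operatorname{dist}(x^0,K\cap U)\le R\qquad\text{and}\qquad r_N\le\varepsilon .$$

Here $r_N$ always refers to MAP with exact projections. By Fact 2.1(i), the condition $r_N\le\varepsilon$ is automatic when $N\ge R^2/\varepsilon^2$.

## 3 Refined Approximate Method of Alternating Projections - RAMAP

Fix a $\gamma$-projector $\tilde P$ and put $\beta=1-\gamma$. For $a,b\in\mathbb R^n$, let $H(a,b)=\{v:\langle a-b,v-b\rangle\le0\}$.

Given $y\in\mathbb R^n$ and $\eta>0$, the procedure $\operatorname{Refine}(y,\eta)$ starts at $z_0=y$. It returns $z_i$ if $\|z_i-\tilde Pz_i\|\le\beta\eta$. Otherwise it sets

$$z_{i+1}=P_{H(y,z_i)\cap H(z_i,\tilde Pz_i)}(y).$$

When both halfspaces are active and in general position, this point is the circumcenter of $y$ and its reflections through their boundaries.

**Lemma 3.1** (Cost of refinement). *After at most $4r(y)/(\beta^2\eta)+2$ calls, $\operatorname{Refine}(y,\eta)$ returns a point $z$ with $r(z)\le\eta$ and $K\subset H(y,z)$.*

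*Proof.* By induction, both halfspaces defining $z_{i+1}$ contain $K$, and the projection theorem then gives $K\subset H(y,z_{i+1})$. The bound $r(z)\le\eta$ follows from (2.2).

Let $d=r(y)$. If $d=0$, one call suffices. Otherwise put $\delta_i=d^2-\|y-z_i\|^2\ge0$, so that

$$\delta_i\le2d\,(d-\|y-z_i\|)\le2d\,r(z_i).$$

Suppose the procedure does not stop at $z_i$. Since $z_{i+1}$ lies in both halfspaces,

$$\delta_i-\delta_{i+1}\ge\|z_{i+1}-z_i\|^2\ge\|z_i-\tilde Pz_i\|^2\ge\beta^2\max\{\eta,\ \delta_i/(2d)\}^2 .$$

Thus $1/\delta_i$ grows by at least $\beta^2/(4d^2)$ per step, and at most $2d/(\beta^2\eta)+1$ steps start with $\delta_i>2d\eta$. Every later step lowers $\delta_i$ by at least $\beta^2\eta^2$, so there are at most $2d/(\beta^2\eta)$ of them. The final test takes one more call. ∎

Outer-approximate projections need not be nonexpansive. The next lemma shows that the defect is additive in the *squared* distance.

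**Lemma 3.2** (Defect of nonexpansivity). *If $K\subset H(y,z)$, then for every $x\in\mathbb R^n$,*

$$\|z-P_Kx\|^2\le\|y-x\|^2-\big(\|y-z\|-r(x)\big)^2+2\,r(x)\,r(z).$$

*Proof.* Put $p=P_Kx$ and expand

$$\|y-x\|^2=\|z-p\|^2+\|(y-z)-(x-p)\|^2+2\langle y-z,z-p\rangle-2\langle x-p,z-p\rangle .$$

The second term is at least $(\|y-z\|-r(x))^2$. The third is nonnegative because $p\in H(y,z)$. Finally, $\langle x-p,z-p\rangle\le\langle x-p,z-P_Kz\rangle\le r(x)r(z)$. ∎

RAMAP starts at $y^0=x^0$. At iteration $k$ it computes $z^k=\operatorname{Refine}(y^k,\varepsilon/4)$. It returns $y^k$ if $\|y^k-z^k\|\le2\varepsilon$, and otherwise sets $y^{k+1}=P_Uz^k$. Its only parameters are $\varepsilon$ and $\gamma$.

**Theorem 3.3** (Complexity of RAMAP). *RAMAP returns $x\in U$ with $r(x)\le3\varepsilon$ after at most $76(1+L_\varepsilon/\varepsilon)/(1-\gamma)^2$ calls.*

*Proof.* Put $a_k=\|y^k-z^k\|$ and $e_k=(a_k-r_k)^2-\varepsilon r_k/2$. Suppose that iterations $0,\dots,m-1$ do not stop, so that $a_k>2\varepsilon$ for $k<m$. Lemma 3.2 and the nonexpansivity of $P_U$ give

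$$\|y^{k+1}-x^{k+1}\|^2\le\|y^k-x^k\|^2-e_k .$$

Since $y^0=x^0$, it follows that $\sum_{k<m}e_k\le0$.

If $r_k\le\varepsilon$, then $e_k\ge a_k^2/4-a_k^2/8\ge\varepsilon a_k/4$. If $r_k>\varepsilon$, then

$$\varepsilon a_k\le\varepsilon r_k+4(a_k-r_k)^2+\varepsilon^2/16\le4e_k+4\varepsilon r_k .$$

Summing over both cases yields $\sum_{k<m}a_k\le4L_\varepsilon$. In particular, the method stops.

We always have $r(y^k)\le a_k+\varepsilon/4$. By Lemma 3.1, an iteration that does not stop costs at most $18a_k/(\beta^2\varepsilon)+2\le19a_k/(\beta^2\varepsilon)$ calls. The last iteration has $r(y^k)\le9\varepsilon/4$ and costs at most $38/\beta^2$ calls. Adding these costs proves the claim. ∎

## 4 Long-step Method of Alternating Projections - LMAP

In this section projections are exact, so one call evaluates both $r$ and $\nabla f$ at a point of $U$. We follow MAP coarsely with proximal steps of growing length, and then correct the deviation with one much longer step.

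**Lemma 4.1** (Long steps stay near MAP). *Let $M\ge1$ and $m\ge0$ be integers. Starting at $z_0=x^M$, apply $\operatorname{Prox}_{2^j}$ exactly $M$ times for each $j=0,\dots,m-1$, in this order, obtaining $z_1,\dots,z_{mM}$. Then*

$$\|z_{mM}-x^{2^mM}\|\le3R/M .$$

*Proof.* Write $G_q=\nabla f(z_q)$. Consider a step $z_{q+1}=z_q-\tau G$, where $G=G_{q+1}$, and let

$$\psi(w)=f(w)-f(z_{q+1})-\langle G,w-z_{q+1}\rangle .$$

This function is convex and nonnegative, and it vanishes at $z_{q+1}$. For $w$ between $z_q$ and $z_{q+1}$ we therefore have

$$0\le\psi(w)\le\psi(z_q)\le\tau\langle G_q-G,G\rangle\le\tfrac\tau2\big(\|G_q\|^2-\|G_{q+1}\|^2\big).\tag{4.1}$$

In particular, $\|G_q\|$ is nonincreasing.

Take any $x\in U$ and put $g=\nabla f(x)$. Adding $f(w)\ge f(x)+\langle g,w-x\rangle$ to (2.1) with $u=z_{q+1}$ and $v=x$ gives $\psi(w)\ge\langle g-G,w-x\rangle+\frac12\|g-G\|^2$. Equivalently,

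$$\|(x-g)-(w-G)\|^2\le\|x-w\|^2+2\psi(w).$$

Apply this to the points $w=z_q-iG$, $0\le i<\tau$, paired with $\tau$ consecutive MAP iterates. By (4.1), the squared distance to the MAP sequence grows during this step by at most $\tau^2(\|G_q\|^2-\|G_{q+1}\|^2)$. The step lengths add up to $2^mM-M$, so

$$\|z_{mM}-x^{2^mM}\|^2\le\sum_{j=0}^{m-1}4^j\|G_{jM}\|^2.\tag{4.2}$$

Consider the term $j=0$. The norms $\|\nabla f(x^k)\|=\|x^k-x^{k+1}\|$ are nonincreasing because $P_UP_K$ is nonexpansive. Fact 2.1 and summation by parts give

$$\tfrac12\sum_{k\ge0}(k+1)\|\nabla f(x^k)\|^2\le\sum_{k\ge0}f(x^k)\le R^2/2 .$$

Hence $\|G_0\|^2\le2R^2/M^2$.

For the other terms, let $x^*=P_{K\cap U}(x^0)$ and $F_j=f(z_{jM})$. By convexity, each step lowers $f$ by at least $\tau\|G_{q+1}\|^2$ and lowers $\|\cdot-x^*\|^2$ by at least $2\tau f(z_{q+1})$. Thus, for $1\le j\le m$,

$$2^{j-1}M\|G_{jM}\|^2\le F_{j-1},\qquad 2^jMF_j\le\|z_{(j-1)M}-x^*\|^2-\|z_{jM}-x^*\|^2 .$$

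Since $F_0\le R^2/(2M)$, the second inequality gives $\sum_j2^jF_j\le3R^2/(2M)$. The first then bounds the sum of the terms $j\ge1$ in (4.2) by $6R^2/M^2$. The total is at most $8R^2/M^2$. ∎

A *round* of LMAP has a parameter $B=2^b$ with $b\ge1$. For each $i=0,\dots,b$, it computes a candidate $v_i$ as follows:

1. Perform the steps of Lemma 4.1 with $M=2^{-i}B$ and $m=2i$.
2. Apply $\operatorname{Prox}_{B^2}$ once.

Each proximal point $z^+$ is computed by Fact 2.2, with enough iterations to guarantee an error of at most $\alpha\|z-z^+\|$, where $\alpha=1/(6B^3)$. The round returns the point of least residual among $v_0,\dots,v_b$ and $x^B$. LMAP runs the rounds $B=2,4,8,\dots$ until it obtains a residual of at most $3\varepsilon$.

**Theorem 4.2** (Complexity of LMAP). *A round uses $O(B\ln^2B)$ projections. Its output $v$ satisfies $r(v)\le r_B$ and*

$$r(v)\le r_N+\frac{8RN}{B^3}\qquad\text{for all }N\ge1.\tag{4.3}$$

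*Consequently, if $r_N\le\varepsilon\le R$, then LMAP stops after $O(B_*\ln^2(2B_*))$ projections, where $B_*=\min\{N,(NR/\varepsilon)^{1/3}\}$. The implied constants are absolute.*

*Proof.* A proximal step of length $\tau\le B^2$ costs $O(\sqrt\tau\ln B)$ calls. Since $M\sum_{j<m}2^{j/2}\le3B$, each of the $b+1$ candidates costs $O(B\ln B)$.

A candidate involves $mM+1\le B+1$ proximal steps. Each computed step multiplies the distance to $K\cap U$ by at most $1+\alpha$, so this distance stays below $2R$. By nonexpansivity, $v_i$ lies within $2(B+1)\alpha R\le R/B^2$ of its exactly computed version $\bar v_i$.

In the minimization defining the last step, use $x^{2^iB}=x^{2^mM}$ as a competitor. Lemma 4.1 gives $r(\bar v_i)^2\le r_{2^iB}^2+9R^2/(MB)^2$. Therefore

$$r(v_i)\le r_{2^iB}+4\cdot2^iR/B^2 .$$

If $N\le B$, then (4.3) follows from $r(v)\le r_B$. If $B<N\le B^2$, choose $i$ with $N\le2^iB<2N$. If $N>B^2$, take $i=b$ and use $r_{B^2}\le R/B$ to get $r(v)\le5R/B\le5RN/B^3$.

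Finally, a round with $B\ge2B_*$ returns a residual of at most $2\varepsilon$. The costs of the rounds up to the first such one sum geometrically. ∎

## 5 Instances that are easy for MAP and hard for every algorithm

### 5.1 Hiding coordinates

We need a version of the resisting oracle argument [6, 12] in which $U$ is known to the algorithm.

Let $(K_0,U_0,x^0)$ be an instance in $\mathbb R^m$ with $U_0$ linear, and let $\tilde P_0$ be a $\gamma$-projector for $K_0$. Fix an orthonormal basis each of whose vectors lies in $U_0$ or in $U_0^\perp$. Call a sequence $z_1,\dots,z_{B+1}$ *admissible* if $z_{B+1}\in U_0$ and each $z_i$ is orthogonal to every basis vector that is orthogonal to all of $x^0,\tilde P_0z_1,\dots,\tilde P_0z_{i-1}$.

**Lemma 5.1** (Reduction to admissible sequences). *For every algorithm making at most $B$ calls, there are an instance in $\mathbb R^{2(m+B+1)}$, a $\gamma$-projector for it, and an admissible sequence such that the output has residual $\operatorname{dist}(z_{B+1},K_0)$. The new instance has the same MAP residuals and initial distance to the solution set as the given one. It is polyhedral if $K_0$ is.*

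*Proof.* We may assume that exactly $B$ calls are made. Fix a linear subspace $U$ of dimension $m+B+1$. For a linear isometry $V$ with $VU_0\subset U$ and $VU_0^\perp\subset U^\perp$, take the starting point $Vx^0$ and

$$K=\{z:V^\top z\in K_0\},\qquad\tilde Pz=z+V\big(\tilde P_0V^\top z-V^\top z\big).$$

Then $\operatorname{dist}(z,K)=\operatorname{dist}(V^\top z,K_0)$, the map $\tilde P$ is a $\gamma$-projector, and $V^\top U=U_0$. The MAP sequence is $(Vx^k)$, and the initial distance is unchanged.

We choose $V$ while the algorithm runs. Whenever a basis vector $e$ needs an image, pick a unit vector in $U$ or $U^\perp$, as appropriate, orthogonal to all earlier images and to all points submitted so far. The dimensions allow this.

First assign the basis vectors occurring in $x^0$. When the $i$-th point $z$ is submitted, put $z_i=\sum\langle Ve,z\rangle e$, summing over the assigned $e$. Then assign the new basis vectors occurring in $\tilde P_0z_i$, and answer $z+V(\tilde P_0z_i-z_i)$. Treat the output as point number $B+1$, and then assign all remaining vectors.

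Images chosen after a point was submitted are orthogonal to it. Hence $V^\top z=z_i$, and all answers agree with $\tilde P$. The sequence $(z_i)$ is admissible by construction. ∎

### 5.2 Outer-approximate projections

In our first instance, an exact projection moves many coordinates at once, while an outer-approximate one reveals only one new coordinate.

**Proposition 5.2** (Hard instance for $\gamma>0$). *Let $\gamma\in(0,1)$, $S>0$ and $\theta\in(0,1]$, and let $J\ge\gamma/\theta^2$ be an integer. For every algorithm making fewer than $J$ calls, there are a polyhedral instance and a $\gamma$-projector with*

$$\operatorname{dist}(x^0,K\cap U)\le2S,\qquad r_k\le2\theta S(1+\theta^2)^{-k}\quad(k\ge0),$$

*on which the output has residual greater than $\gamma S/(2\theta J)$.*

*Proof.* Put $\kappa=\sqrt\gamma$ and $b=\kappa S/(\theta J)$. In coordinates $(s,y,t)\in\mathbb R\times\mathbb R^J\times\mathbb R$, define

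$$\varphi_i(s,y)=\theta s_++\kappa\max_{1\le j\le i}(b-y_j)_+\qquad(1\le i\le J).$$

Let $K_0=\operatorname{epi}\varphi_J$, $U_0=\{t=0\}$ and $x^0=(S,0,0)$. The point $(0,b\mathbf 1,0)$ is a solution, at squared distance $S^2(1+\gamma/(\theta^2J))\le2S^2$ from $x^0$.

*The MAP sequence.* Let $\theta'=\theta+\gamma/(\theta J)\in[\theta,2\theta]$ and $\lambda_k=(1+\theta\theta')^{-k}$. Put $w_k=(\lambda_kS,(1-\lambda_k)b\mathbf 1)$. Then $\varphi_J(w_k)=\lambda_k\theta'S$, and $g=(\theta,-\kappa\mathbf 1/J)$ is a subgradient of $\varphi_J$ at every $w_k$. Substitution gives $w_k-w_{k+1}=\varphi_J(w_{k+1})\,g$. This is the optimality condition for

$$P_{K_0}(w_k,0)=(w_{k+1},\varphi_J(w_{k+1})).$$

Hence $x^k=(w_k,0)$, and $r_k\le\lambda_k\theta'S$ gives the stated bound.

*The projector.* For $z=(s,y,t)$, let $i$ be the least index with $y_i=\dots=y_J=0$, or $i=J$ if there is none. Define $\tilde P_0z=p=(s',y',t')$ as the projection of $z$ onto $\operatorname{epi}\varphi_i$. This set contains $K_0$, so the separation condition holds. If $i=J$, the projection is exact.

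If $i<J$, write $z-p=\mu(g',-1)$ with $g'\in\partial\varphi_i(s',y')$ and $0\le\mu\le\operatorname{dist}(z,K_0)$. Then $y'_i\le\kappa\mu$ and $y'_j=0$ for $j>i$. It follows that $\varphi_J(s',y')\le\varphi_i(s',y')+\kappa^2\mu$. Raising $t'$ by $\gamma\mu$ thus brings $p$ into $K_0$. So $\tilde P_0$ is a $\gamma$-projector.

*The output.* Apply Lemma 5.1 with $B=J-1$ and the standard basis. By induction, only the first $i-1$ coordinates of $y$ can be nonzero in $z_i$. Thus $z_J$ has $y_J=t=0$. Since $K_0\subset\{t\ge\kappa(b-y_J)\}$, its residual is at least $\kappa b/\sqrt{1+\gamma}>\gamma S/(2\theta J)$. ∎

### 5.3 Exact projections

The second instance has $M$ blocks, each made of a short chain and a long chain of coordinates. Feasibility requires raising every long chain. One more coordinate acts as a clock. As MAP runs the clock down, the short chains are driven one after another, and each lifts its whole long chain. An algorithm may set the clock as it likes, but one call advances at most two short chains.

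For $d\ge1$, let

$$\Delta_d=\{v\in\mathbb R^{2d}:1\ge v_1\ge\dots\ge v_{2d}\ge0\},\qquad E_d=\{v\in\mathbb R^{2d}:v_{2i-1}=v_{2i}\text{ for all }i\},$$

and define

$$A(v)=(1-v_1)+\sum_{i=1}^{d-1}(v_{2i}-v_{2i+1}),\qquad\Gamma(v)=\sum_{i=1}^d(v_{2i-1}-v_{2i}).$$

On $\Delta_d$ all these summands are nonnegative, and

$$A(v)+\Gamma(v)+v_{2d}=1,\qquad\operatorname{dist}^2(v,E_d)\ge\Gamma(v)^2/(2d).\tag{5.1}$$

Fix positive integers $M,\ell,Q$ and set

$$\rho=\sqrt{\ell/Q},\qquad w=60\sqrt{M\ell},\qquad\sigma=\frac1{8M\sqrt\ell},\qquad\theta=\frac1{w\sqrt\ell}.$$

A block is a vector $y=(c,\rho u)\in\mathbb R^{2\ell}\times\mathbb R^{2Q}$. Define

$$Y=\{(c,\rho u):c\in\Delta_\ell,\ u\in\Delta_Q,\ A(u)\le\tfrac12\},\qquad h(y)=A(c)+(c_{2\ell}-u_{2Q})_+ .$$

By (5.1), $0\le h\le1$ on $Y$. The block $y^*=(\mathbf 1,\rho\mathbf 1)\in Y$ has $h(y^*)=0$ and $\|y^*\|^2=4\ell$.

For the clock $s\in\mathbb R$, write $\xi=s/w-M$ and

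$$g_j(s)=\theta s+4\sigma\big(\xi^2-(\xi-j)^2\big)\qquad(0\le j\le M).$$

Each $g_j$ is affine, with slope $\theta(1+j/M)\in[\theta,2\theta]$. In the variables $(s,y_1,\dots,y_M,t)$, the instance is

$$K_0=\{t\ge g_0(s);\ \ y_j\in Y\text{ and }t\ge g_j(s)+\sigma h(y_j)\text{ for }1\le j\le M\},$$

$$U_0=\{t=0;\ \ y_j\in E_\ell\times E_Q\text{ for all }j\},\qquad x^0=((2M+1)w,0,\dots,0).$$

The set $K_0$ is a polyhedron. We will use that

$$g_j(s)+\sigma\le g_0(s)=\theta s\qquad\text{for }s\le Mw\text{ and }j\ge1.\tag{5.2}$$

In particular, $(0,y^*,\dots,y^*,0)$ is a solution. Its distance from $x^0$ is at most $R_0:=4Mw$.

**Lemma 5.3** (MAP is fast). *If $D\ge3$ and $k\ge7200M\ell^2\ln D$, then $r_k\le R_0/D$.*

*Proof.* Write $x^k=(s_k,y^k,0)$ and $p^k=P_{K_0}x^k=(s_{k+1},q^k,t_k)$. The block $y_j^{k+1}$ is obtained from $q_j^k$ by averaging the paired coordinates.

*The clock.* Freeze the blocks at $q^k$. Then $(s_{k+1},t_k)$ is the projection of $(s_k,0)$ onto the epigraph of the convex function

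$$\chi(s)=\max\{g_0(s),\ \max_j[g_j(s)+\sigma h(q^k_j)]\},$$

whose slopes lie in $[\theta,2\theta]$. Hence

$$t_k=\chi(s_{k+1})_+\ge\theta s_{k+1},\qquad\theta t_k\le s_k-s_{k+1}\le2\theta t_k .$$

If $s_{k+1}<0$, then $t_k=0$ by (5.2), so $s_k=s_{k+1}<0$. By induction, all $s_k$ are therefore nonnegative, and

$$0\le s_k\le s_0(1+\theta^2)^{-k}.\tag{5.3}$$

Moreover, $t_k\le\theta s_0+4\sigma(M+1)^2+\sigma\le6M/\sqrt\ell$. So $\xi$ falls from $M+1$ towards $-M$ in steps of at most $12M/(\ell w^2)=1/(300\ell^2)$.

For $1\le j\le M$, let $W_j$ be the set of $k$ with $|\xi(s_{k+1})-j|\le\frac14$. It has at least $150\ell^2$ elements. For $k\in W_j$ we have $s_{k+1}\ge Mw$, and

$$\sigma t_k\ge\frac1{8\ell},\qquad g_j(s_{k+1})\ge g_i(s_{k+1})+2\sigma\quad(i\ne j).\tag{5.4}$$

*Each long chain is lifted.* Fix $j$, write $q_j^k=(c,\rho u)$, and put

$$\Phi_k=\|y_j^k-y^*\|^2,\qquad I_k=\langle y_j^k-q_j^k,\ q_j^k-y^*\rangle .$$

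Expanding $\Phi_k$ and using Pythagoras and (5.1) gives

$$\Phi_k-\Phi_{k+1}\ge2I_k+\Gamma(c)^2/(2\ell).$$

Replacing $q_j^k$ by $y^*$ keeps $p^k$ in $K_0$. The projection theorem thus gives $I_k\ge0$, so $\Phi_k$ never increases.

For $k\in W_j$, (5.4) shows that we may also lower $t_k$ by $\sigma h(q_j^k)$ in this replacement and remain in $K_0$. The projection theorem now gives

$$I_k\ge\sigma t_kh(q_j^k)\ge h(q_j^k)/(8\ell).$$

If in addition $u_{2Q}<\frac12$, then (5.1) implies $h(q_j^k)+\Gamma(c)>\frac12$. One of these two terms exceeds $\frac14$, so $\Phi_k-\Phi_{k+1}\ge1/(32\ell)$. Since $\Phi_0=4\ell$, this happens at most $128\ell^2$ times. Hence some $k\in W_j$ has $u_{2Q}\ge\frac12$. For this $k$, all $u$-entries of $q_j^k$, and of $y_j^{k+1}$, are at least $\frac12$.

*A lifted chain stays lifted.* Suppose that all $u$-entries of $y_j^k$ are at least $\frac12$. In $q_j^k$, replace each $u_i$ by $\max\{u_i,\frac12\}$. By (5.1) the block stays in $Y$. Neither $h$ nor the distance to $x^k$ increases. By uniqueness of the projection, nothing has changed. So the property passes to $q^k_j$ and $y_j^{k+1}$.

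*Conclusion.* We have $\theta^{-2}=3600M\ell^2$ and $\ln(1+\theta^2)\ge\theta^2/2$. For $k$ as in the statement, (5.3) gives $s_k\le s_0/D\le Mw$. All the sets $W_j$ then lie before $k$, so all long chains are lifted. Averaging pairs preserves $\Delta_d$, so $y_j^k\in Y$ for every $j$. By (5.2), $(s_k,y^k,\theta s_k)\in K_0$. Therefore $r_k\le\theta s_k\le R_0/D$. ∎

We now examine what one projection reveals. For an arbitrary point $z$, let $s'$ and $t'$ be the first and last coordinates of $p=P_{K_0}z$. Say that $z$ *exposes* block $j$ if $t'<g_j(s')+\sigma$.

**Lemma 5.4** (One projection reveals little). *A point $z$ exposes at most two blocks. Suppose that, in block $j$ of $z$, the vector $c$ vanishes beyond index $2a$, with $a<\ell$, and $u$ vanishes beyond index $2b$. Then, in block $j$ of $p$:*

(i) *$c$ vanishes beyond index $2a+1$, and beyond index $2a$ if $j$ is not exposed;*

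(ii) *$u$ vanishes beyond index $2b+1$.*

*Proof.* Suppose that $j$ and $j'\ge j+2$ are both exposed. The map $i\mapsto g_i(s')$ is a quadratic with leading coefficient $-4\sigma$. Thus

$$g_{j+1}(s')\ge\min\{g_j(s'),g_{j'}(s')\}+4\sigma>t',$$

which contradicts $p\in K_0$.

For the rest, note that setting to zero coordinates of $p$ at which $z$ vanishes does not increase the distance to $z$. If the result lies in $K_0$, those coordinates were already zero.

Truncating a vector of $\Delta_d$ after an odd index keeps it in $\Delta_d$ and only deletes summands of $A$. Truncating $c$ after index $2a+1$ therefore does not increase $h$. If $j$ is not exposed, every block in $Y$ satisfies the $j$-th constraint at $(s',t')$, so we may truncate after index $2a$. This proves (i).

By (i), $c_{2\ell}=0$, so $h$ does not depend on $u\in\Delta_Q$. Truncating $u$ after index $2b+1$ preserves $A(u)\le\frac12$, which proves (ii). ∎

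**Proposition 5.5** (Hard instance for $\gamma=0$). *Let $R>0$, and let $M,\ell,B$ be positive integers with $4B\le M\ell$. For every algorithm making at most $B$ exact projections, there is a polyhedral instance with $\operatorname{dist}(x^0,K\cap U)\le R$ on which:*

(i) *$r_k\le R/D$ whenever $D\ge3$ and $k\ge7200M\ell^2\ln D$;*

(ii) *the output has residual at least $R/(1920MB)$.*

*Proof.* Take $Q=2B$. After scaling we may assume $R=R_0$. Apply Lemma 5.1 with the basis formed by the directions of $s$ and $t$ and by the normalized sums and differences of paired coordinate vectors. Item (i) is Lemma 5.3.

In an admissible sequence, a pair of coordinates vanishes in $z_i$ if it vanishes in all earlier answers. Let $a_j(i)$ count the points among $z_1,\dots,z_i$ that expose block $j$. Lemma 5.4 gives the following by induction on $i$: if $a_j(i)<\ell$, then in block $j$ of $z_{i+1}$ the vector $c$ vanishes beyond index $2a_j(i)$ and $u$ vanishes beyond index $2i$.

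Since $\sum_ja_j(B)\le2B\le M\ell/2$, at least $M/2$ blocks have $a_j(B)<\ell$. In these blocks, $p=P_{K_0}z_{B+1}$ has $u_{2Q}=0$ by Lemma 5.4(ii), because $2B+1<2Q$. Then $\Gamma(u)\ge\frac12$ by (5.1). As $z_{B+1}\in U_0$,

$$\|z_{B+1}-p\|^2\ge\operatorname{dist}^2(p,U_0)\ge\frac M2\cdot\frac{\rho^2}{8Q}=\frac{M\ell}{64B^2}=\Big(\frac{R_0}{1920MB}\Big)^2 .\qquad∎$$

## 6 Non-myopic comparison with MAP

We can now prove the main result.

**Theorem 6.1** (The cost of matching MAP). *Let $D=R/\varepsilon\ge24$ and $\Lambda=\ln D$, and let $N$ be an integer with $2\Lambda\le N\le D^2$.*

(i) *With exact projections, for an absolute constant $C$,*

$$\Big\lfloor10^{-5}\min\big\{N/\Lambda,\ (ND/\Lambda)^{1/3}\big\}\Big\rfloor\ \le\ \mathcal C_0(N,R,\varepsilon)\ \le\ C\Lambda^2\min\big\{N,\ (ND)^{1/3}\big\}.$$

(ii) *For every $\gamma\in(0,1)$,*

$$\Big\lfloor\frac{\gamma}{168}\,D\sqrt{N/\Lambda}\Big\rfloor\ \le\ \mathcal C_\gamma(N,R,\varepsilon)\ \le\ \frac{76\,(1+D\sqrt N)}{(1-\gamma)^2}.$$

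*The upper bounds are attained by LMAP and RAMAP, respectively. The lower bounds hold for polyhedral $K$.*

*Proof.* (i) The upper bound is Theorem 4.2, since $B_*\le D$.

Let $B$ denote the claimed lower bound. We may assume $B\ge1$. Put $\nu=N/(7200\Lambda)$, so that $\nu\ge8B$, and choose

$$\ell=\min\{4B,\lfloor\nu/(8B)\rfloor\},\qquad M=\lceil4B/\ell\rceil .$$

Then $4B\le M\ell\le8B$ and $M\ell^2\le\nu$. So the instance of Proposition 5.5 satisfies $r_N\le\varepsilon$.

If $\ell=4B$, then $M=1$. Otherwise $\ell\ge\nu/(16B)$, and so $M\le128B^2/\nu$. Using $B\le10^{-5}D$ and $B^3\le10^{-15}ND/\Lambda$, we get

$$MB\le\max\{B,\ 128B^3/\nu\}\le10^{-5}D .$$

After $B$ calls, the residual is therefore at least $10^5\varepsilon/1920>3\varepsilon$.

(ii) At most $N$ of the residuals $r_k$ exceed $\varepsilon$. Fact 2.1(i) and the Cauchy–Schwarz inequality give $L_\varepsilon\le R\sqrt N$, so the upper bound follows from Theorem 3.3.

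For the lower bound, use Proposition 5.2 with

$$S=R/2,\qquad\theta=\max\{\sqrt{2\Lambda/N},\ 24/D\},\qquad J=\lfloor\gamma D/(12\theta)\rfloor .$$

Here $\theta\le1$. Also $\theta\le14\sqrt{\Lambda/N}$, because $N\le D^2$ and $\Lambda>3$. So $J$ is at least the claimed bound, and we may assume $J\ge1$. Then $J\ge\gamma D/(24\theta)\ge\gamma/\theta^2$, as required.

The instance satisfies $r_N\le Re^{-N\theta^2/2}\le\varepsilon$. Fewer than $J$ calls leave a residual greater than $\gamma R/(4\theta J)\ge3\varepsilon$. ∎

If instances are classified by the length of the MAP path, no logarithmic gap remains for outer-approximate projections.

**Corollary 6.2** (The price of outer approximation). *Let $\gamma\in(0,1)$ and $L,\varepsilon>0$. Over all instances with $L_\varepsilon\le L$, the optimal worst-case number of calls to a $\gamma$-projector needed to reach residual $3\varepsilon$ lies between*

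$$\Big\lfloor\frac{\gamma L}{24\varepsilon}\Big\rfloor\qquad\text{and}\qquad\frac{76\,(1+L/\varepsilon)}{(1-\gamma)^2}.$$

*The lower bound already holds for instances with $\operatorname{dist}(x^0,K\cap U)\le L/2$ and $r_k\le2^{-k-1}L$ for all $k$.*

*Proof.* The upper bound is Theorem 3.3. If $J=\lfloor\gamma L/(24\varepsilon)\rfloor\ge1$, apply Proposition 5.2 with this $J$, $\theta=1$ and $S=L/4$. ∎

## 7 Final remarks

The lower bounds cover CRM, CARM and every other deterministic method that accesses $K$ only through the corresponding projector, whatever memory, momentum or overrelaxation it uses. They are consistent with the linear rates of [1, 3], because the dimension and the error bound constant of the hard instances depend on $\varepsilon$. Since one projection yields both $f$ and $\nabla f$, Theorem 6.1(i) also limits instance-wise acceleration of gradient descent on smooth convex functions.

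We have not treated randomized algorithms or fixed dimension, and the logarithmic gaps in Theorem 6.1 remain. We also do not determine the sharp dependence on $\gamma$. In particular, it is open how the cost passes from $D\sqrt N$ to $\min\{N,(ND)^{1/3}\}$ when $\gamma$ tends to zero with $\varepsilon$.
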